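# Learning Reserve Prices with Little Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a $(\log\log\varepsilon^{-1})^2$ factor, how much memory is needed to learn the reserve price of a second-price auction at the optimal sample size. The learner makes one pass over i.i.d. bid vectors in $[0,1]^n$. With constant probability, it must output an anonymous reserve whose revenue is within $\varepsilon$ of optimal.

We prove that a learner with $s$ bits of memory needs
$$\Omega\big(\varepsilon^{-2}(1+\log^3(\varepsilon^{-1})/s)\big)$$
samples, even for two independent bidders with continuous monotone hazard rate (MHR) distributions. When $s$ is at least a large constant times $\log^2\varepsilon^{-1}$, we match this bound up to the factor above, for any number of arbitrarily correlated bidders. Thus learning from $\Theta(\varepsilon^{-2})$ samples takes $(\log\varepsilon^{-1})^{3+o(1)}$ bits, whereas the algorithm of Jin, Lu and Xiao uses $\mathrm{poly}(\varepsilon^{-1})$ space. The same memory bounds hold for one-pass uniformity testing in Kolmogorov distance.

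## 1 Introduction

A seller who runs many second-price auctions can learn a reserve price from past bids. Jin, Lu and Xiao [JLX23] showed that this takes few samples. For bids in $[0,1]$, $\tilde O(\varepsilon^{-2})$ auctions suffice to get within $\varepsilon$ of the best anonymous reserve, however many bidders take part. Under the heading of data compression, they also note that their algorithm runs in $\mathrm{poly}(1/\varepsilon)$ space, although its output is a single number. They motivate this by markets whose bid logs must be processed as a stream.

How far can the space be reduced without using more samples? Write $L=\lceil\log_2(1/\varepsilon)\rceil$. Storing the answer takes $\Theta(L)$ bits, and a histogram of the two highest bids takes $\tilde O(1/\varepsilon)$ bits. One might hope that a few counters suffice, much as one stored arm suffices to find the best arm in a stream [AW20]. Our main result rules this out. An *$(m,s)$-learner* reads $m$ i.i.d. bid vectors once and keeps $s$ bits between them.

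**Theorem 1.** *Let $n\ge2$ and let $\varepsilon$ be sufficiently small. Suppose an $(m,s)$-learner outputs an $\varepsilon$-optimal reserve with probability at least $2/3$ on every instance of $n$ independent continuous MHR bidders on $[0,1]$. Then*
$$m=\Omega\big(\varepsilon^{-2}(1+L^3/s)\big).$$

The exponent $3$ is the right one.

**Theorem 2.** *There is a constant $C$ such that, for sufficiently small $\varepsilon$ and every $s\ge CL^2$, some $(m,s)$-learner with*
$$m=O\big(\varepsilon^{-2}(1+L^3(\log L)^2/s)\big)$$
*outputs an $\varepsilon$-optimal reserve with probability at least $3/4$ on every joint distribution over $[0,1]^n$.*

| Samples | Bits necessary | Bits sufficient |
|---|---|---|
| $\Theta(\varepsilon^{-2})$, the optimal order | $\Omega(L^3)$ | $O(L^3\log^2L)$ |
| $\Theta(\varepsilon^{-2}L)$, as in [JLX23] | $\Omega(L^2)$ | $O(L^2\log^2L)$ |

*Table 1: One-pass learning in the $[0,1]$-bounded setting. No constant depends on $n$.*

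**The Lower Bound.** We start from an instance whose revenue is flat on an interval. We then hide a gain of $\varepsilon$ in $\Theta(L)$ nested perturbations, each of height about $\varepsilon/L$. The small height costs the learner a factor $L^2$, and random signs prevent it from pooling evidence across the perturbations. The third factor $L$ comes from time. We show that the learner must retain information about samples of age about $B$, for each of $\Theta(L)$ scales $B$, and that these memory requirements add up.

**The Algorithm.** The revenue of a reserve is a sum of about $L$ dyadic increments. Measuring all increments to accuracy $\varepsilon/L$ would take on the order of $L^4$ bits or more. Instead, we measure them with random accuracies that are usually much coarser, and we re-examine a sparse set of intervals precisely. Errors can accumulate along the path to the optimum, but re-examining one interval on that path erases them. The random accuracies make this likely to happen before the error exceeds $O(\varepsilon)$.

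### 1.1 Comparison with Previous Approaches

The algorithm of [JLX23] stores the empirical distributions of the two highest bids. Quantile sketches [GK01] reduce this to $\tilde O(1/\varepsilon)$ space, but no method that retains a whole distribution to accuracy $\varepsilon$ can reach polylogarithmic space.

The closest work we know is by Lebeda and Tětek [LT25]. They test identity in Kolmogorov distance with $O(\varepsilon^{-2})$ samples and $O(\log^4\varepsilon^{-1})$ space, by examining a few dyadic intervals at a time. Our sweep in Section 4 uses that idea. The random accuracies and the selective re-examination are what we add. Section 5 shows that $L^{3+o(1)}$ bits are necessary and sufficient for their problem too.

Memory lower bounds for learning often treat blocks of samples as communicating parties [Sha14]. Our Lemma 3.6 is a sub-Gaussian information inequality of a kind common in that literature, for example in [BHÖ20]. Used at one block length, such arguments give only $L^2$ here. The idea of adding information over time scales is due to Braverman, Garg and Woodruff [BGW20], who used it for the coin problem. Lemma 3.4 lets us apply it to a composite testing problem, with all information measured under a single distribution.

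### 1.2 Other Related Work

The sample complexity of revenue maximization is studied in [CR14, HMR18, GHZ19]. Recent work trades samples against pricing queries [JTWZ26] and learns reserves from censored bids [MXZ26]. Sample-memory tradeoffs for testing discrete distributions appear in [DGKR19].

Hiding a bump in a flat revenue curve goes back to [KL03], and Chen et al. [CJLZ25] construct such plateaus for uniform pricing with MHR buyers. Detecting a weak signal along a path in a tree is studied, without memory constraints, in [ACHZ08].

**Organization.** Section 2 fixes notation. Sections 3 and 4 prove Theorems 1 and 2. Section 5 treats multiplicative error and testing, and Section 6 lists open questions.

## 2 Notation and Preliminaries

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We assume that $\varepsilon$ is small, and $o(1)$ refers to $\varepsilon\to0$. A *word* is $O(L)$ bits. Dyadic intervals are half-open. Entropy $\mathbf H$ and mutual information $\mathbf I$ are in nats.

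### 2.1 Probability

For a bidder with CDF $F_j$ and density $f_j$, write
$$q_j=1-F_j,\qquad h_j=f_j/q_j,\qquad o_j=q_j/F_j.$$
The distribution is *continuous MHR* if it has a density and $h_j$ is non-decreasing where $q_j>0$.

Besides Bernstein's inequality, we use two standard facts. The DKW inequality [Mas90] implies that, over a nested family of events, the frequencies in $T$ samples have expected maximum error $O(T^{-1/2})$. The variational inequality for relative entropy states that $\mathrm{KL}(Q\|P)\ge\mathbf E_QY-\ln\mathbf E_Pe^Y$ for bounded $Y$.

### 2.2 Anonymous Reserve

Let $X$ be a bid vector with two highest entries $x_{(1)}\ge x_{(2)}$. The payment under reserve $r$ is
$$\mathrm{pay}(r,X)=r\cdot\mathbb 1(x_{(1)}\ge r)+(x_{(2)}-r)_+.$$
For $a\le b$ it satisfies $-b\le\mathrm{pay}(b,X)-\mathrm{pay}(a,X)\le b-a$. Taking expectations gives the usual formula [CGM15]:
$$\mathsf{AR}(r)=r\Pr[x_{(1)}\ge r]+\int_r^\infty\Pr[x_{(2)}\ge x]\,dx.\tag{1}$$
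A reserve is *$\varepsilon$-optimal* if $\mathsf{AR}(r)\ge\max\mathsf{AR}-\varepsilon$.

### 2.3 Streaming Learners

An $(m,s)$-learner, with $s\ge1$, has states $M_0,\dots,M_m$ in a set of size at most $2^s$. The state $M_0$ is fixed. The state $M_t$ is an arbitrary randomized function of $t$, $M_{t-1}$ and the $t$-th sample $X_t$. The output is a randomized function of $M_m$. So the lower bound allows exact real bids, a free clock and unlimited computation.

## 3 Memory Lower Bound

It suffices to treat $n=2$. A learner can simulate $n-2$ further bidders who are uniform on $[0,\varepsilon]$, and these change each payment by at most $\varepsilon$.

### 3.1 Hard Instances

**Lemma 3.1 (Plateau).** *There are two independent continuous MHR bidders on $[0,1]$ and an interval $J$, with left endpoint $1/2$ and length at most $0.01$, such that:*

1. *Their revenue $\mathsf{AR}_0$ is strictly increasing before $J$, equal to a constant $V$ on $J$, and non-increasing after $J$.*
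2. *On $J$, the function $q_1$ is smooth, $q_1\ge1/2$, $h_1\in[1,2]$, $h_1'\ge1$, and $rF_2(r)\ge0.4$.*

*Proof.* Differentiating (1) gives
$$\mathsf{AR}_0'(r)=F_1F_2\cdot\big[o_1(1-rh_1)+o_2(1-rh_2)\big].$$
On $[0,1/2)$, take $h_1=1$ and $h_2=4$. Then $o_1\ge4o_2$, so the bracket is at least $o_2(5-8r)>0$.

To the right of $1/2$, take $h_2=11$. Let $q_1$ solve the differential equation $q_1'=-h_1q_1$ with
$$h_1=1/r-\kappa,\qquad\kappa=(11-1/r)\,o_2/o_1.$$
This makes the bracket vanish. Since $(\ln o_j)'=-h_j/F_j$,
$$h_1'=-\frac1{r^2}-\kappa\cdot\Big(\frac{1/r^2}{11-1/r}-\frac{11}{F_2}+\frac{h_1}{F_1}\Big).$$
At $r=1/2$ we have $\kappa=9(e^{1/2}-1)/(e^2-1)\approx0.914$. Hence $h_1\approx1.086$ and $h_1'\approx4.70$ there, while $q_1\approx0.607$ and $rF_2\approx0.432$. So Item 2 holds on a short interval $J$.

After $J$, let both $q_j$ fall linearly to zero over a length of $1/12$. The hazard rates there are increasing and at least $12$. Thus both bidders are MHR and the bracket is negative. ∎

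We perturb bidder 1 by replacing $q_1$ with $q_1+p$, where $p$ is a $C^2$ function that vanishes outside $J$ and has $C^2$ norm $o(1)$. The hazard rate changes by $o(1)$ in $C^1(J)$ and is unchanged at the ends of $J$, so the bidder remains MHR. By (1), the new revenue is
$$\mathsf{AR}_0(r)+rF_2(r)\,p(r)+\int_r^1q_2\,p.\tag{2}$$
For a dyadic subinterval $v=[a,a+w)$ of $J$, let $\Psi_v(r)=\sin^3(2\pi(r-a)/w)$ on $v$, and $\Psi_v=0$ elsewhere.

**Lemma 3.2.** *Even with unlimited memory, average success probability $0.6$ on the two instances $p=\pm10\varepsilon\Psi_J$ requires $m=\Omega(\varepsilon^{-2})$.*

*Proof.* By (2), both instances have optimal revenue at least $V+3\varepsilon$. Their revenues at any one reserve sum to at most $2V$, so no reserve is $\varepsilon$-optimal for both. Since $f_1\ge1/2$ on $J$, one sample has relative entropy $O(\varepsilon^2)$ between the two instances. Pinsker's inequality gives the claim. ∎

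The main family of instances is as follows. Let $D=\lfloor L/10\rfloor$ and $\alpha=30\varepsilon/D$. For $\theta=(\theta_0,\dots,\theta_{D-1})\in\{\pm1\}^D$, put $v_0=J$. Let $v_{k+1}$ be the left half of $v_k$ if $\theta_k=1$, and the right half otherwise. Define
$$p_\theta=\alpha\sum_{k<D}\theta_k\Psi_{v_k}.$$
Its $C^2$ norm is $O(\alpha4^D)=o(1)$. The subscript $\theta$ refers to this instance and the subscript $0$ to the unperturbed one. We write $\operatorname{avg}_\theta$ for the uniform average over $\theta$.

**Lemma 3.3.** *For a $1-o(1)$ fraction of all $\theta$, we have $\max p_\theta\ge10\varepsilon/3$, and every $\varepsilon$-optimal reserve lies in $v_4$.*

*Proof.* Generate $\theta$ from a uniform point $x\in J$ by requiring $x\in v_k$ for all $k$. Then $p_\theta(x)=\alpha\sum_k|\Psi_{v_k}(x)|$. The $k$-th summand exceeds $1/3$ whenever binary digits $k+2$ and $k+3$ of the position of $x$ in $J$ differ. These events are independent and have probability $1/2$. So with probability $1-o(1)$,
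$$p_\theta(x)\ge\alpha D/9=10\varepsilon/3.$$

Since $\int|p_\theta|\le\alpha$, formula (2) then gives $\mathsf{AR}_\theta(x)\ge V+4\varepsilon/3-\alpha$. Outside $v_4$ we have $|p_\theta|\le4\alpha$, and so $\mathsf{AR}_\theta\le V+5\alpha$. As $\alpha=o(\varepsilon)$, the gap exceeds $\varepsilon$. ∎

For a dyadic interval $v$ of depth $k<D$, define a function of bidder 1's bid by
$$\psi_v=-2^{-k/2}\,\Psi_v'/f_1.$$
It has mean zero under $\Pr_0$. The likelihood ratio of one sample is $1+\varphi_\theta$, where
$$\varphi_\theta=\alpha\sum_{k<D}\theta_k2^{k/2}\psi_{v_k}.\tag{3}$$
Appendix A.1 shows that, for every real vector $a=(a_v)$ with Euclidean norm $|a|$,
$$\mathbf E_0\Big(\sum_va_v\psi_v\Big)^2\le C|a|^2,\qquad\Big\|\sum_va_v\psi_v\Big\|_\infty\le C2^{D/2}|a|.\tag{4}$$
In particular, $\mathbf E_0\varphi_\theta^2=O(\alpha^22^D)=O(\varepsilon^{1.9})$.

### 3.2 Analysis via Delayed Information

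Extend the stream in both directions by samples that the learner ignores. Thus $M_t=M_0$ for $t<0$ and $M_t=M_m$ for $t>m$. Cut the stream into blocks of length $B$, and number the blocks that meet $[1,m]$ as $1,\dots,\nu$.

Let $Z_i$ be the state after block $i$, so that $Z_0=M_0$ and $Z_{\nu+1}=Z_\nu$. Let $\ell_i=\prod_t(1+\varphi_\theta(X_t))$ be the likelihood ratio of block $i$. Define
$$\gamma_i=\mathbf E_0\big[(\ell_i-1)\ell_{i+1}\mid Z_{i-1},Z_{i+1}\big],\qquad\Gamma_\theta=\sum_{i=1}^\nu\mathbf E_0\gamma_i^2.$$
The conditioning omits $Z_i$. So $\gamma_i$ measures only the evidence from block $i$ that is still in memory one block later.

**Lemma 3.4 (Delay).** *For every set $S$ of outputs,*
$$\big|\Pr_\theta[\text{output}\in S]-\Pr_0[\text{output}\in S]\big|\le2\sqrt{\Gamma_\theta}+8\Gamma_\theta.$$

*Proof.* Let $u_i(z)$ be the probability of an output in $S$ when the learner starts from state $z$ after block $i$ and reads samples from instance $\theta$. We study $U_i=u_i(Z_i)\in[0,1]$ under $\Pr_0$.

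The two probabilities in the lemma are $U_0$ and $\mathbf E_0U_\nu$. Their difference is therefore at most
$$A=\sum_{i=1}^\nu\mathbf E_0|d_i|,\qquad\text{where } d_i=\mathbf E_0[U_i-U_{i-1}\mid Z_{i-1}].$$

Given the history through block $i$, the conditional mean of $\ell_{i+1}U_{i+1}$ is $U_i$. We use this twice, together with $\mathbf E_0[(\ell_i-1)\ell_{i+1}\mid Z_{i-1}]=0$:
$$
\begin{aligned}
-d_i&=\mathbf E_0[(\ell_i-1)U_i\mid Z_{i-1}]\\
&=\mathbf E_0[(\ell_i-1)\ell_{i+1}(U_{i+1}-U_{i-1})\mid Z_{i-1}]\\
&=\mathbf E_0[\gamma_i\,(U_{i+1}-U_{i-1})\mid Z_{i-1}].
\end{aligned}
$$
Let $Q=\sum_{i=1}^\nu\mathbf E_0(U_i-U_{i-1})^2$. Since $U_{\nu+1}=U_\nu$, Cauchy–Schwarz gives $A^2\le4\Gamma_\theta Q$. On the other hand,
$$Q=\mathbf E_0U_\nu^2-U_0^2-2\sum_i\mathbf E_0[U_{i-1}d_i]\le1+2A.$$
Hence $A^2\le4\Gamma_\theta(1+2A)$, which implies $A\le2\sqrt{\Gamma_\theta}+8\Gamma_\theta$. ∎

For the next three lemmas, assume
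$$\varepsilon^{-1}\le m\le\varepsilon^{-2}L^3,\qquad s\le L^3.\tag{5}$$
Let $I_i=\mathbf I(\text{block }i\,;Z_{i+1}\mid Z_{i-1})$, computed under $\Pr_0$.

**Lemma 3.5 (Time Scales).** *There are a block length $B\in[\varepsilon^{-1/2},\varepsilon^{-1}]$ and a placement of the blocks for which $B\sum_iI_i=O(ms/L)$.*

*Proof.* Put $e_t(B)=\mathbf H(M_t\mid M_{t-B})\in[0,s]$. The states form a Markov chain, so $e_t$ is non-decreasing in $B$. Suppose block $i+1$ ends at time $t$. Given $Z_i$, the state $Z_{i+1}$ is independent of $Z_{i-1}$ and of block $i$. Therefore
$$I_i\le\mathbf H(Z_{i+1}\mid Z_{i-1})-\mathbf H(Z_{i+1}\mid Z_i)=e_t(2B)-e_t(B).$$
All such times $t$ lie in $[1,3m]$. Averaging over the $B$ placements, we find one with
$$B\sum_iI_i\le\sum_{t=1}^{3m}\big(e_t(2B)-e_t(B)\big).$$
Now sum the right side over the $\Theta(L)$ powers of two in the stated range. The sum telescopes to at most $3ms$. ∎

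Let $Y_i$ be the vector with coordinates $B^{-1/2}\sum_{t\in\text{block }i}\psi_v(X_t)$, and let $y_i=\mathbf E_0[Y_i\mid Z_{i-1},Z_{i+1}]$.

**Lemma 3.6.** *For $B$ in this range, $\mathbf E_0|y_i|^2\le CI_i+\varepsilon$.*

*Proof.* Let $R=\varepsilon^{-1/10}$. If $|a|\le R$, then (4) gives $B^{-1/2}|\sum_va_v\psi_v|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\ln\mathbf E_0e^{\langle a,Y_i\rangle}\le C_0|a|^2$$
for a constant $C_0\ge1$.

Fix $Z_{i-1}=z$, which is independent of block $i$. For a state $z'$, let $K(z')$ be the relative entropy of the block's law given $Z_{i-1}=z$ and $Z_{i+1}=z'$, with respect to its unconditional law. For $|a|\le R$,
$$\langle a,y_i\rangle-C_0|a|^2\le K(z')\le\ln\frac1{\Pr_0[z'\mid z]}.$$

If $|y_i|\le2C_0R$, take $a=y_i/(2C_0)$ to get $|y_i|^2\le4C_0K(z')$. The average of $K$ over $z$ and $z'$ is $I_i$.

Otherwise, take $a=Ry_i/|y_i|$ to get $\Pr_0[z'\mid z]\le e^{-R^2}$. Such states have total probability at most $2^se^{-R^2}$. By (4), we always have $|Y_i|^2=O(B2^D)$. By (5), these states contribute at most $\varepsilon$. ∎

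**Lemma 3.7.** *For the blocks of Lemma 3.5, $\operatorname{avg}_\theta\Gamma_\theta=O(\varepsilon^2ms/L^3)+o(1)$.*

*Proof.* Expand $(\ell_i-1)\ell_{i+1}$ into products of the variables $\varphi_\theta(X_t)$. These products are orthogonal under $\Pr_0$.

*Terms of degree at least two.* Put $\chi=\mathbf E_0\varphi_\theta^2=O(\varepsilon^{1.9})$. These terms have total second moment at most
$$\sum_{k\ge2}\binom{2B}k\chi^k=O(B^2\chi^2).$$
Conditional expectation does not increase second moments. Over all $\nu=O(m/B)$ blocks, their contribution is $O(mB\chi^2)=o(1)$.

*Terms of degree one.* These sum to $\sum_{t\in\text{block }i}\varphi_\theta(X_t)$. By (3), their conditional mean is
$$\alpha\sqrt B\sum_k\theta_k2^{k/2}(y_i)_{v_k}.$$
The vector $y_i$ does not depend on $\theta$, and $v_k$ is determined by $\theta_0,\dots,\theta_{k-1}$. So the cross terms of the square vanish on averaging over $\theta$. Each interval of depth $k$ equals $v_k$ with probability $2^{-k}$. Hence the average square is exactly $\alpha^2B|y_i|^2$.

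By Lemmas 3.5 and 3.6, the sum of its expectations over all blocks is $O(\alpha^2ms/L)+o(1)$. Finally, $\alpha=O(\varepsilon/L)$. ∎

**Proof of Theorem 1.** Lemma 3.2 gives $m=\Omega(\varepsilon^{-2})$. If (5) fails, nothing more is needed. Otherwise, take $S=v_4(\theta)$ in Lemma 3.4. Lemma 3.3 gives
$$\operatorname{avg}_\theta\Pr_\theta[\text{output}\in S]\ge0.6-o(1),$$
whereas $\operatorname{avg}_\theta\Pr_0[\text{output}\in S]\le1/16$. By Lemma 3.4 and Jensen's inequality, $\operatorname{avg}_\theta\Gamma_\theta=\Omega(1)$. Lemma 3.7 now yields $ms=\Omega(\varepsilon^{-2}L^3)$. ∎

The proof needs only average success probability $0.6$ on each of two fixed families of instances. It therefore also covers learners with a free read-only random string, since that string can be fixed by averaging.

## 4 Streaming Algorithm

We prove Theorem 2 for any reward $g(r,X)\in[-1,1]$, defined for $r\in[0,1]$, that satisfies
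$$g(b,X)-g(a,X)\le b-a\qquad(a\le b).\tag{6}$$
The payment is such a reward. We will maximize $f(r)=\mathbf Eg(r,X)$ to within $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

### 4.1 Dyadic Increments

Let $P$ be a power of two with $L\le P\le L^3$ and $P=\Theta(\min\{s/L,L^3\})$. The algorithm will use $O(P)$ words, so we can choose $P$ to make this at most $s$ bits. Put $\beta=\lceil19\log_2L\rceil$. Let $d$ be the least integer with $N=P2^{\beta d}\ge1/\varepsilon$. Then $d\le L$ and $\beta d\le2L$.

Restrict $r$ to the grid $\{0,1/N,\dots,1-1/N\}$, and round $g$ up to a multiple of $1/N$. This preserves (6) on the grid and loses $O(\varepsilon)$. Averages are stored to precision $\varepsilon^3$, which is negligible against every tolerance below.

Call the $P$ dyadic intervals of length $1/P$ *roots*. For a dyadic interval $u=[a,a+w)$ inside a root, with $w\ge2/N$, define the clipped increment
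$$\delta(u)=\max\{f(a+w/2)-f(a),\,-w\}.$$
Let $\hat\delta(u)$ be the same expression with $f$ replaced by its average over $k$ samples. Short intervals need few samples, as the next fact shows. Its proof is in Appendix A.2.

**Fact 4.1.** *For all $t>0$, $\ \Pr[|\hat\delta(u)-\delta(u)|>t]\le2\exp(-ckt^2/w)$.*

For a grid point $x$, let $\Phi(x)$ be the value of $f$ at the left endpoint of its root, plus the sum of $\delta(u)$ over all $u$ whose right half contains $x$. Write $\Phi^*(u)=\max_{x\in u}\Phi(x)$. In this section, $V=\max\Phi$.

**Fact 4.2.** *We have $V=\max f$. Moreover, let $W\in[1/N,1/P]$ be a power of two, and suppose $\Phi(y)\ge V-W/4$. Then rounding $y$ down to a multiple $y'$ of $W$ gives $f(y')\ge V-2W$.*

*Proof.* For $u=[a,a+w)$, let $G(u)=\max_{x\in u}f(x)-f(a)$. By (6), $G(u)\in[0,w]$. If $u$ has halves $u_0$ and $u_1$, then
$$G(u)=\max\{G(u_0),\ f(a+w/2)-f(a)+G(u_1)\}.$$
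Clipping the increment at $-w$ does not change this maximum. By induction, $\Phi^*(u)-\Phi(a)=G(u)$, and so $V=\max f$.

Suppose $y$ lies in the right half of an interval $u$ with $\delta(u)=-w$. Then $\Phi(y)\le V-w/2$, which forces $w<W$. So no increment in the sum for $y'$ is clipped. Hence $f(y')=\Phi(y')\ge\Phi(y)-W$. ∎

### 4.2 Sweeps and Audits

A *node of stage $i$* is a dyadic interval with $2^{\beta i}$ grid points. Its *children* are the $2^\beta$ nodes of stage $i-1$ inside it. Grid points have stage $0$ and roots have stage $d$. The increments in the $\beta$ binary levels between a stage-$i$ node and its children are *increments of stage $i$*.

Put $\eta=\varepsilon/d$. Draw $\xi_1,\dots,\xi_{d+1}$ independently and uniformly from $\{\eta,2\eta,\dots,d\eta\}$. For a large constant $C_1$, set
$$\sigma_i=\min\{\xi_i,\xi_{i+1}\},\qquad\rho_i=C_1(\beta/\sigma_i)^2\ln L,\qquad\Lambda=\beta\sum_{i=1}^d\rho_i.$$
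Since $\mathbf E\sigma_i^{-2}=O(d/\varepsilon^2)$, we have $\mathbf E\Lambda=O(\varepsilon^{-2}L^2\log^2L)$. Fix a multiple $T$ of $N$ with
$$T=\Theta(\varepsilon^{-2}+\mathbf E\Lambda/P),$$
where the implied constant is large. Then $\Lambda\le PT$ with probability at least $0.99$. Otherwise the algorithm gives up.

**Sweep.** A sweep uses $2T$ samples and visits the grid from left to right. It reaches $x$ at time $T(1+x)$.

The first $T$ samples estimate $f$ at the left endpoints of all roots. An increment of stage $i$ on $u=[a,a+w)$ is estimated from the $\lceil\rho_iw\rceil\le T$ samples ending at time $T(1+a)$. This estimate is kept until the sweep leaves $u$. Different estimates may share samples. On reaching $x$, the sweep adds up the relevant estimates to obtain $\hat\Phi(x)$.

At any time, at most $3+\rho_i/T$ counters are in use on each binary level of stage $i$. So a sweep uses $O(P+L+\Lambda/T)=O(P)$ words.

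**Audit.** To audit a node $u=[a,a+w)$, pause the sweep and traverse the binary tree of $u$ depth first. Estimate each increment, on an interval of length $w'$, from $\lceil CL^5w'/\varepsilon^2\rceil$ fresh samples. This estimates $\Phi(x)-\Phi(a)$ for each $x\in u$ in turn. Return a maximizer $y_u$ of these estimates, together with
$$\mathrm{score}(u)=\hat\Phi(a)+(\text{the maximum estimate}).$$
An audit uses $O(L)$ words and $O(L^6w/\varepsilon^2)$ samples.

> **Algorithm 1.** Let $K=L^8$.
>
> 1. Run one sweep and record $\hat V=\max_x\hat\Phi(x)$.
> 2. Run a second sweep. For a grid point $x$, put $\mathrm{val}(x)=\hat\Phi(x)$. On entering a node $v$ of positive stage, set $\mathrm{val}(v)=-\infty$ and $\tau(v)=\hat V-4L^2\varepsilon$. Each time a child $u$ of $v$ is completed:
>    - *Flag* $u$ if $\mathrm{val}(u)\ge\tau(v)$. After every $K$-th flagged child, raise $\tau(v)$ by $\eta$.
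>    - Independently, *select* $u$ with probability $L^{-7}$.
>    - If $u$ is flagged or selected, audit it and set $\mathrm{val}(v)\leftarrow\max\{\mathrm{val}(v),\mathrm{score}(u)\}$.
> 3. Among all audited children of roots, take one with the largest score. Output its point $y_u$, rounded down to a multiple of the power of two $W\in[164\varepsilon,328\varepsilon)$.

Steps 2 and 3 need $O(1)$ further words per stage, so the total memory is $O(P)$ words.

### 4.3 Analysis

Whether the next sample goes to a sweep or to an audit depends only on the past. We may therefore assume that each sweep and each potential audit has its own independent supply of samples.

Fix a maximizer of $\Phi$, and let $v_0\subset v_1\subset\dots\subset v_d$ be the nodes containing it. For any values of the $\xi_i$ with $\Lambda\le PT$, the following events hold together with probability at least $0.95$.

- **(E1)** In both sweeps, the root estimates have error at most $\varepsilon$.
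- **(E2)** In both sweeps, $|\hat\Phi-\Phi|\le L^2\varepsilon$ everywhere.
- **(E3)** In the second sweep, consider the increments in the top $2\beta$ levels of any $v_j$, or in the top $\beta$ levels of any root. Those of stage $i$ have error at most $\sigma_i/\beta$.
- **(E4)** In every audit, all estimates of $\Phi(x)-\Phi(a)$ have error at most $\eta$.
- **(E5)** For each $i\ge1$, one of the $K$ children of $v_i$ with the largest $\Phi^*$ is selected. Ties are broken in advance.

For (E1), note that $r-g(r,X)$ is bounded and non-decreasing in $r$. Apply DKW to each of its level sets and integrate over the levels.

Events (E2)–(E4) follow from Fact 4.1 and union bounds. For (E2), use tolerance $\varepsilon\sqrt L$ per increment, and for (E4) use $\varepsilon/(2L^2)$. Each of these two events involves $2^{O(L)}$ estimates. Event (E3) involves only $L^{O(1)}$ estimates, so the factor $\ln L$ in $\rho_i$ suffices.

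Event (E5) fails with probability at most $de^{-L}$. From now on, assume (E1)–(E5).

**Lemma 4.3 (Audits Are Sparse).** *The audits use $O(\varepsilon^{-2})$ samples in total, except on an event of probability at most $0.01$.*

*Proof.* By (E2) and (E4), no value exceeds $\hat V+3L^2\varepsilon$. Since $\eta\ge\varepsilon/L$, each threshold is raised $O(L^3)$ times. So each node flags $O(L^{11})$ of its at least $L^{19}$ children.

In one stage, the flagged nodes thus have total length $O(L^{-8})$, and the selected nodes have expected total length $L^{-7}$. Sum over the $d\le L$ stages and apply Markov's inequality. The total audited length is $O(L^{-6})$. ∎

For $i\ge1$, define
$$
\begin{aligned}
\lambda_i&=V-\max\{\Phi^*(u):u\text{ is an audited child of }v_i\},\\
\mu_i&=V-(\text{the $K$-th largest }\Phi^*(u)\text{ among the children of }v_i).
\end{aligned}
$$
Put $\lambda_0=\mu_0=0$. By (E5), $\lambda_i\le\mu_i$. The numbers $\mu_i$ are determined by the instance, so they do not depend on the $\xi_i$.

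**Lemma 4.4 (Reset).** *If $\lambda_{i-1}+7\xi_i\le\mu_i$, then $\lambda_i=0$.*

*Proof.* We use induction on $i$, and prove along the way that $\lambda_i\le7i\varepsilon$.

Let $e$ be the value of $\hat\Phi-\Phi$ at the left endpoint of $v_i$. The quantities $\sigma_i$, $\eta$ and, for $i>1$, $\sigma_{i-1}$ are all at most $\xi_i$. So (E3) and (E4) give
$$\mathrm{val}(u)\le\Phi^*(u)+e+3\xi_i\quad\text{for every child }u\text{ of }v_i,$$
$$\mathrm{val}(v_{i-1})\ge V-\lambda_{i-1}+e-3\xi_i.$$

Assume the hypothesis, and consider the moment when $v_{i-1}$ is completed.

- If $\tau(v_i)$ has not been raised, it is at most $V-3L^2\varepsilon$. This is below $\mathrm{val}(v_{i-1})$, by (E2), (E4) and $\lambda_{i-1}\le7L\varepsilon$.
- If it has been raised, then $K$ children had value at least $\tau(v_i)-\eta$. Hence $\tau(v_i)\le V-\mu_i+e+4\xi_i\le\mathrm{val}(v_{i-1})$.

In both cases $v_{i-1}$ is flagged, and so $\lambda_i=0$.

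If the hypothesis fails, then $\lambda_i\le\mu_i<\lambda_{i-1}+7\varepsilon$. This completes the induction. ∎

**Lemma 4.5.** *We have $\lambda_d\le35\varepsilon$, except on an event of probability at most $e^{-3}$ over the $\xi_i$.*

*Proof.* We may assume $\mu_d>35\varepsilon$. Let $i_0$ be the last index with $\mu_{i_0}<7\varepsilon$. Call an index $i>i_0$ *lucky* if $7\xi_i\le\mu_i-\mu_{i-1}$.

At a lucky index, Lemma 4.4 and $\lambda_{i-1}\le\mu_{i-1}$ give $\lambda_i=0$. Every later $\mu_j$ is at least $7\varepsilon$, so the same lemma gives $\lambda_j=0$ for all later $j$.

The indices are lucky independently, and index $i$ is lucky with probability at least
$$\min\Big\{1,\ \frac{\mu_i-\mu_{i-1}}{7\varepsilon}-\frac1d\Big\}.$$
Since $\mu_d-\mu_{i_0}>28\varepsilon$, either one of these bounds equals $1$ or they sum to at least $3$. ∎

**Proof of Theorem 2.** Let $u$ be an audited child of a root. By (E1), (E3) and (E4), its score is within $3\varepsilon$ of both $\Phi^*(u)$ and $\Phi(y_u)$. So the point chosen in Step 3 satisfies
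$$\Phi(y_u)\ge V-\lambda_d-6\varepsilon\ge V-41\varepsilon.$$
By Fact 4.2, the output loses $O(\varepsilon)$.

The algorithm uses $4T+O(\varepsilon^{-2})$ samples, which is the claimed bound. We stop it if it exceeds this budget. The failure probabilities sum to less than $1/4$. ∎

## 5 Other Settings

In this section the success probability is $2/3$, and the upper bounds assume $s\ge CL^2$. Let $m^-$ and $m^+$ denote the sample bounds of Theorems 1 and 2.

### 5.1 MHR Setting

**Corollary 5.1.** *Consider $n\ge2$ independent continuous MHR bidders on $[0,\infty)$. Learning a $(1-\varepsilon)$-approximate reserve with $s$ bits requires $\Omega(m^-)$ samples. It is possible with $O(m^+)$ samples if the learner may also store one bid as a unit of scale.*

*Proof.* On $[0,1]$, a multiplicative guarantee implies the additive one. This gives the lower bound.

For the upper bound, store the highest bid $z$ of the first sample. With probability $0.98$, we have $\prod_jF_j(z)\in[0.01,0.99]$. Then $z\Pr[x_{(1)}\ge z]\ge0.01z$. Log-concavity gives $q_j(tz)\le q_j(z)^t$ for $t\ge1$, and hence
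$$\Pr[x_{(1)}\ge tz]\le0.99^{t-1}\sum_jq_j(z)\le0.99^{t-1}\ln100.$$
By (1), no reserve above $Cz$ beats $z$. Capping the bids at $Cz$ changes $\mathsf{AR}$ on $[0,Cz]$ by an additive constant. Rescale, and apply Theorem 2 with precision $\varepsilon/(100C)$. ∎

### 5.2 $[1,H]$-Bounded Setting

**Corollary 5.2.** *Consider arbitrary joint distributions on $[1,H]^n$, with $n\ge2$ and $H$ at least a large constant. Learning a $(1-\varepsilon)$-approximate reserve with $s$ bits requires $\Omega(Hm^-)$ samples. It is possible with $O(Hm^+)$ samples and $s+O(\log H\cdot\log(H/\varepsilon))$ bits.*

*Proof.* For the lower bound, take an instance from Section 3. With probability $C/H$, use the bids $\max\{1,Hx_j\}$. Otherwise let every bid be $1$.

A reserve $r>1$ now earns $C\cdot\mathsf{AR}(r/H)$. A reserve $r\le1$ earns at most $1+C\cdot\mathsf{AR}(0)$, which by Lemma 3.1 is suboptimal by a constant factor when $C$ is large. A read-only random string can specify which rounds use the original instance. With probability $0.99$, there are $O(m/H)$ such rounds. Now apply the remark that ends Section 3.

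For the upper bound, let $r^*\ge1$ be an optimal reserve and let $\mathrm{OPT}\ge1$ be its revenue. Comparing it with the reserve $1$ in (1) gives $r^*\Pr[x_{(1)}\ge r^*]\ge1$.

For each power of two $z\in[1,H]$ in turn, read $O(zm^+)$ samples and keep those with $x_{(1)}\ge z$. Run Algorithm 1 on them with
$$g(t,X)=\frac{\mathrm{pay}(z+tz,X)-\mathrm{pay}(z,X)}{2z}.$$
This gives a candidate $r_z\in[z,2z]$. If too few samples are kept, set $r_z=z$. For the scale containing $r^*$, enough samples are kept with probability $0.99$. When the algorithm succeeds there, $r_z$ loses at most $2z\Pr[x_{(1)}\ge z]\,\varepsilon\le2\varepsilon\,\mathrm{OPT}$.

Finally, $\mathrm{pay}(r_z,X)-\mathrm{pay}(1,X)$ has second moment $O(z\cdot\mathrm{OPT})$. Since $\sum z\le2H$, Chebyshev's inequality shows that $O(H/\varepsilon^2)$ samples estimate all these differences to within $\varepsilon\,\mathrm{OPT}$, with probability $0.99$. After rounding to multiples of $\varepsilon$, each difference needs a counter of $O(\log(H/\varepsilon))$ bits. Output the best candidate and rescale $\varepsilon$. ∎

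### 5.3 Kolmogorov Testing

**Corollary 5.3.** *Consider testing in one pass whether a distribution on $[0,1]$ is uniform or $\varepsilon$-far from uniform in Kolmogorov distance. With $O(\varepsilon^{-2})$ samples, $\Omega(L^3)$ bits are necessary and $O(L^3\log^2L)$ bits suffice.*

*Proof.* For the lower bound, apply the unperturbed CDF $F_1$ to bidder 1's bid. Instance $0$ becomes uniform. By Lemma 3.3, almost every instance $\theta$ becomes $\varepsilon$-far from uniform. We may assume (5). Apply Lemmas 3.4 and 3.7 with $S=\{\text{reject}\}$.

For the upper bound, the reward $g(r,x)=r-\mathbb 1(x<r)$ satisfies (6). So does the same reward applied to $1-x$. The Kolmogorov distance is the larger of the suprema of their means. Find an approximate maximizer of each, and estimate the two means there from $O(\varepsilon^{-2})$ fresh samples. ∎

## 6 Conclusion and Further Discussion

For bids in $[0,1]$, the $\mathrm{poly}(1/\varepsilon)$ space of [JLX23] can be reduced to $L^{3+o(1)}$ bits at the optimal sample size. A one-pass learner can go no further, even for two MHR bidders.

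Our bounds differ by a factor $\log^2L$, and the algorithm does not cover memory between $L$ and $L^2$ bits. We have not treated unbounded regular distributions, where the sample complexity is $\tilde\Theta(\varepsilon^{-3})$. Lemma 3.4 relies on the stream being read once, so the tradeoff for several passes also remains open.

## Appendix A: Missing Proofs in Sections 3 and 4

### A.1 Proof of Inequalities (4)

A point lies in at most one interval of each depth $k$, and $|\psi_v|=O(2^{k/2})$ at that depth. Cauchy–Schwarz gives the second inequality.

For the first, let $G_k=2^{-k/2}\sum_va_v\Psi_v$ and $A_k^2=\sum_va_v^2$, where both sums run over the intervals of depth $k$. These intervals are disjoint. So, in $L^2(J)$,
$$\|G_k\|=O(2^{-k}A_k),\qquad\|G_k''\|=O(2^kA_k).$$
For $j\le k$, integration by parts gives
$$\Big|\int G_j'G_k'\Big|=\Big|\int G_j''G_k\Big|=O(2^{j-k}A_jA_k).$$
Summing over $j$ and $k$ yields $\int(\sum_kG_k')^2=O(|a|^2)$. Since $f_1\ge1/2$ on $J$, the first inequality follows. ∎

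### A.2 Proof of Fact 4.1

Let $Y=g(a+w/2,X)-g(a,X)$, which lies in $[-2,w/2]$. Then
$$\mathbf EY^2\le2\,\mathbf E|Y|=2(2\,\mathbf EY_+-\mathbf EY)\le2(w+|\mathbf EY|).$$
Both $\delta(u)$ and $\hat\delta(u)$ lie in $[-w,w/2]$, so we may assume $t\le2w$.

If $\mathbf EY\ge-2w$, the variance is $O(w)$. Clipping does not increase the error, so Bernstein's inequality gives the claim.

If $\mathbf EY<-2w$, there is no error unless the sample mean exceeds $-w$. That is a deviation of at least $|\mathbf EY|/2$. By Bernstein's inequality, its probability is at most $2\exp(-ck|\mathbf EY|)$. Since $|\mathbf EY|>2w\ge t^2/(2w)$, the claim follows. ∎
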